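\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\lf}{l_{\mathrm f}}
\newcommand{\lh}{l_{\mathrm h}}
\newcommand{\uf}{u_{\mathrm f}}
\newcommand{\yf}{y_{\mathrm f}}
\newcommand{\up}{u_{\mathrm p}}
\newcommand{\yp}{y_{\mathrm p}}
\newcommand{\hyp}{\hat y_{\mathrm p}}
\newcommand{\Hi}{H_\infty}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{The Price of Polynomial Time in Min-Max Data-Driven Control under Bounded Measurement Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study min-max control of an unknown single-output linear system of given order from $T$ samples with entrywise bounded output noise. We give a deterministic polynomial-time scheme that applies to every such data set with a persistently exciting input. Its prediction error bounds are always valid. Its certified cost is at most $1+\eps$ times the exact min-max cost for slightly tightened constraints and a noise bound inflated by a factor $\Gamma$. Up to a polynomial in the model size, the horizon and $1/\eps$, this factor is $\sqrt T\log T$ for one trajectory. It is $\min\{L,\sqrt T\}\log L$ when the exact problem is posed on the columns of a Page matrix of depth $L$. For one trajectory, the exponent $1/2$ cannot be lowered unless $\mathrm P=\mathrm{NP}$, even if the goal is only to certify a finite cost. Random experiments remove this barrier. If a stable system at rest is driven by sufficiently many independent random signs, then with high probability $\sqrt T\log T$ can be replaced by $\sqrt{\log T}$. If, in addition, the exact problem is finite at this inflated level, the set of consistent models is a computable polytope up to a factor $1+\eps$ in the noise bound.
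\end{abstract}

\section{Introduction}
A controller designed from measured trajectories should be safe for every system that could have produced them. When the measurement noise is bounded, the ideal design minimizes the worst-case cost over all these systems. This min-max problem uses exactly the information in the data. It is also nonconvex, because the unknown model multiplies the unknown noise.

Behavioral methods, which build on the fundamental lemma \cite{willems} and its Page matrix version \cite{coulson}, replace the problem by a surrogate. The prediction error bound in \cite{berberich} involves constants of the unknown system. The worst-case design in \cite{xu} treats a cumulative quadratic noise constraint, and \cite{huang} robustifies a cost with a misfit penalty.

Our starting point is the work of Guo, Jiang, Jones and Ferrari-Trecate \cite{guo} on entrywise bounded noise. They remark that the exact worst-case cost is hard to compute. They therefore propose a random experiment, derive an error bound from the noisy data, and minimize an upper bound on the cost. Their analysis needs $\delta<\sigma_{\min}(\widehat H)/(2\lh)$, where $\delta$ bounds the noise and $\widehat H$ is a data matrix with $\lh$ columns. For inputs of magnitude at most one, this forces $\delta<1/(2\sqrt{\lh})$. Their solver has no convergence guarantee, and they leave less conservative bounds and better experiments to future work. Later perturbation bounds likewise need a singular value condition \cite{kaviani} or an observability margin \cite{jin}. These perturbation bounds are not compared with the smallest bound that the data allow.

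Set-membership identification \cite{milanese} studies the set of consistent models directly. Hierarchies of convex relaxations give convergent outer bounds \cite{cerone}, but we know of no accuracy guarantee at a fixed level of the hierarchy. On the negative side, it is NP-hard to decide whether a matrix with independent interval entries can be singular \cite{poljak}. That result does not say how well the control problem can be approximated.

In this paper, we ask how much conservatism is forced by polynomial running time. We measure it in units of noise: a method run at noise level $\delta$ is compared with the exact solution at level $\Gamma\delta$. Our contributions, for multiple-input single-output (MISO) systems of given order, are the following. Factors polynomial in the model size, the horizon and the inverse accuracy are omitted here.
\begin{itemize}
\item For every data set with a persistently exciting input, linear programs and one quadratic program achieve $\Gamma=\min\{L,\sqrt T\}\log(2L)$, where the $T$ samples form records of length $L$ (Theorems~\ref{thm:pred} and~\ref{thm:control}). No signal-to-noise, stability or controllability assumption is needed.
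\item For one trajectory, $\Gamma=T^{1/2-\eps}$ is NP-hard to achieve (Theorem~\ref{thm:hard}). Thus $1/2$ is the optimal exponent unless $\mathrm P=\mathrm{NP}$.
\item For a stable system at rest and a sufficiently long input of random signs, the same scheme achieves $\Gamma=\sqrt{\log T}$ with high probability. If the exact problem is finite at that level, a linearization is exact up to an arbitrarily small error (Theorem~\ref{thm:random}). This gives a computational reason for random experiments of the kind proposed in \cite{guo}.
\end{itemize}
We borrow several tools. The basis update in Lemma~\ref{lem:basis} is that of barycentric spanners \cite{awerbuch}. Gaussian combinations, which we use only in the analysis, are familiar from the rounding of semidefinite relaxations \cite{luo}. The linearization is a form of denominator prefiltering \cite{steiglitz}, and Lemma~\ref{lem:reduce} adapts frequency-weighted Hankel approximation \cite{latham}.

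Section~\ref{sec:problem} states the problem. Section~\ref{sec:pred} constructs the prediction error bounds. Section~\ref{sec:control} gives the control guarantee and the matching hardness result. Section~\ref{sec:ext} treats random experiments and several outputs.

\textit{Notations:} The variable $z$ is the unit delay. We identify a polynomial or series with its coefficient sequence and write $*$ for convolution. The norms $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $\ell_1$, Euclidean and maximum norms of the entries, and $\|f\|_{\Hi}=\sup_{|z|=1}\|f(z)\|$. The letter $C$ denotes absolute constants that may change from line to line. Running times refer to the bit size of rational input data.

\section{Preliminaries and Problem Formulation}\label{sec:problem}
\subsection{Preliminaries: models consistent with the data}
The historical data $(u,\hat y)$ consist of $\lh$ records of length $L$, with $u_t\in\mathbb R^m$, $\hat y_t\in\mathbb R$ and $T=\lh L$. Each record has its own unknown initial state. The records may be the columns of a Page matrix, as in \cite{guo}. The case $L=T$ is one unbroken trajectory.

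Fix an order $n$ with $1\le n<L$. A \emph{parameter} is a pair $\theta=(a,b)$ of real polynomials of degree at most $n$, where the \emph{denominator} $a=\sum_i a_iz^i$ is scalar and $b$ is a row of length $m\geq1$. Thus $\theta\in\mathbb R^d$ with $d=(m+1)(n+1)$. By the Cayley--Hamilton theorem and the observer canonical form, the trajectories of systems of order at most $n$ are the solutions of the recurrences $a*y=b*u$ with $a_0=1$.

Let $e(\theta)=a*\hat y-b*u$. All equations involving $e(\theta)$ are imposed at the times $n<t\le L$ of every record. Define the misfit and the consistent set by
\[
\mu(\theta)=\inf\{\|w\|_\infty: a*w=e(\theta)\},\qquad
\Theta(\delta)=\{\theta: a_0=1,\ \mu(\theta)\le\delta\}.
\]
The misfit is unchanged when $\theta$ is multiplied by a nonzero number. It is also defined when $a_0=0$.

\begin{assumption}\label{ass:data}
A noise bound $\delta>0$ with $\Theta(\delta)\ne\emptyset$ is known. The input is persistently exciting of order $n+1$, that is, $e(0,b)=0$ implies $b=0$.
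\end{assumption}

The first condition holds whenever the data come from a system of order at most $n$ with output noise bounded by $\delta$. The second is a rank condition without any margin.

\subsection{Problem formulation: exact min-max control}
As in \cite{guo}, a recent trajectory $(\up,\hyp)$ of length $n$ is measured, and we choose the next $\lf$ inputs $\uf$. For $a_0=1$, the recurrence gives the future outputs as $\yf=\Phi(\theta)\,\mathrm{col}(\up,\yp,\uf)$. We write $\Phi_t$ for row $t$ of $\Phi$. The set of possible future outputs is
\[
\mathcal Y(\delta,\uf)=\{\Phi(\theta)\,\mathrm{col}(\up,\yp,\uf):\theta\in\Theta(\delta),\ \|\yp-\hyp\|_\infty\le\delta\}.
\]
Let $W_t(\delta,\uf)\in[0,\infty]$ be its width in coordinate $t$. No predictor, whatever its running time, has a valid error bound smaller than $W_t/2$.

Given a reference $y^{\rm ref}$, a polyhedron $\mathcal U$ and output bounds $(c_t,h_t)$ at some of the times $t$, the exact min-max cost is
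\begin{equation}\label{eq:exact}
\begin{aligned}
J^*(\delta,h)=\inf_{\uf\in\mathcal U}\ &\sup_{y\in\mathcal Y(\delta,\uf)}\|y-y^{\rm ref}\|^2+\|\uf\|^2\\
\text{s.t. }\ &|y_t-c_t|\le h_t\quad\text{for all }y\in\mathcal Y(\delta,\uf).
\end{aligned}
\end{equation}
Infeasible problems have value $\infty$. Let $M$ be the largest magnitude of an entry of the historical data.

\begin{lemma}\label{lem:basic}
Let $\theta=(a,b)$ with $a\ne0$.
\begin{enumerate}
\item[(a)] For every $f$, the equation $a*w=f$ has a solution with $\|w\|_\infty\le2^L\|f\|_\infty/\|a\|_1$. If $\mu(\theta')\le\nu$, then $\mu(\theta)\le\nu+2^L(M+\nu)\|\theta-\theta'\|_1/\|a\|_1$.
\item[(b)] If $a_0=0$ and $\mu(\theta)<\nu$, then $W_t(\nu,\uf)=\infty$ for all $t$ and $\uf$. Hence $J^*(\nu,h)=\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On each record, the adjoint of $w\mapsto a*w$ multiplies a polynomial of degree less than $L-n$ by the reversal of $a$. Mahler's inequality $\|pq\|_1\ge2^{-\deg(pq)}\|p\|_1\|q\|_1$ \cite{mahler} and duality give the first claim. If $a'*w'=e(\theta')$ and $\|w'\|_\infty\le\nu$, apply it to
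\[
f=e(\theta)-a*w'=(a-a')*(\hat y-w')-(b-b')*u.
\]

(b) By (a), we can replace $a_0$ by any small nonzero number and keep the misfit below $\nu$. As $a_0\to0$, the polynomial $\sum_i a_i\rho^{n-i}$ has a root with $|\rho|\to\infty$. The real and imaginary parts of $\rho^t$ solve the homogeneous recurrence and are bounded by one at the recent times $t\le0$. Adding $\pm\nu$ times these sequences to a trajectory with $\yp=\hyp$ gives $W_t\ge\nu|\rho|^t$.
\end{proof}

By (b), a finite cost essentially requires that the data exclude all lower orders. This is a property of problem \eqref{eq:exact} itself.

\section{Data-Driven Prediction with Near-Optimal Error Bounds for MISO Systems}\label{sec:pred}
We first enclose $\Theta(\delta)$ in a parallelepiped whose generators jointly satisfy a relaxed version of the data equation. We then bound the predictions over this set. Finally, we show that random points of an enlarged set are consistent at a higher noise level, so that little has been lost.

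\subsection{The proposed prediction scheme}
Put $R=\lceil200d^22^L(1+M/\delta)\rceil$ and
\[
S=\{\theta:\mu(\theta)\le2\delta,\ |a_0|\le1,\ \|a\|_\infty\le R\}.
\]

\begin{lemma}\label{lem:basis}
Under Assumption~\ref{ass:data}, one can compute in polynomial time a basis $\theta_1,\dots,\theta_d$ of $\mathbb R^d$, with denominators $a^{(i)}$, such that $S\subset\{\sum_i\xi_i\theta_i:\|\xi\|_\infty\le1\}$ and
\begin{equation}\label{eq:self}
|a^{(i)}_0|\le6,\qquad e(\theta_i)=\sum_{j=1}^da^{(j)}*w_{ij}\quad\text{with }\|w_{ij}\|_\infty\le12\delta .
\end{equation}
\end{lemma}
\begin{proof}
On $S$ we have $\|b*u\|_\infty\le\|a\|_1(M+2\delta)$. A left inverse of $b\mapsto b*u$ therefore gives an integer $R_1$, of polynomial bit size, with $\|\theta\|_\infty\le R_1$ on $S$. Rescale a point of $\Theta(\delta)$ so that $\|a\|_1=1/2$. By Lemma~\ref{lem:basic}(a), $S$ contains the cube of half-side $\kappa=2^{-L}\delta/(4d(M+\delta))$ around it. So every linear functional $\ell$ with $|\ell|\le1$ on $S$ has $\|\ell\|_1\le1/\kappa$.

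We maintain independent functionals $\ell_1,\dots,\ell_d$ with $|\ell_i|\le1$ on $S$, starting from the coordinates divided by $R_1$. Let $(\theta_i)$ be the dual basis, and define the symmetric polyhedron
\[
\mathcal C=\Big\{\theta:|a_0|\le1,\ e(\theta)=\sum_ja^{(j)}*w_j\text{ for some }w_j\text{ with }\|w_j\|_\infty\le2\delta\Big\}.
\]
It contains $S$, because $a*w=\sum_ja^{(j)}*(\ell_j(\theta)w)$. If every $\theta_i$ lies in $6\mathcal C$, we stop, and the claims hold. Otherwise linear programming gives $i$ and $\ell$ with $|\ell|\le1$ on $\mathcal C$ and $\ell(\theta_i)>6$. We replace $\ell_i$ by $\ell/2$, with its coefficients rounded to multiples of $(\kappa/R_1)^d/(2d)$.

While $|\det(\ell_1,\dots,\ell_d)|\ge R_1^{-d}$, Cramer's rule gives $\|\theta_i\|_\infty\le(R_1/\kappa)^d$. Rounding then changes $\ell/2$ by at most $1/2$ on $S\cup\{\theta_i\}$. The new functional is thus bounded by one on $S$ and is at least $2$ at $\theta_i$, so the determinant at least doubles in modulus. It never exceeds $\kappa^{-d}$. Hence there are at most $d\log_2(R_1/\kappa)$ updates, all on numbers of polynomial bit size.
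\end{proof}

The scheme declares the data \emph{insufficient} if $\sum_i\|a^{(i)}\|_\infty\ge R$. In that case all its error bounds are $\infty$.

Otherwise $\Theta(\delta)\subset S$. Indeed, a consistent model with $\|a\|_\infty>R$ could be rescaled to a point of $S$ with $\|a\|_\infty=R$, contrary to Lemma~\ref{lem:basis}. Choose $k$ maximizing $|a^{(k)}_0|$. Since $S$ contains a point with $a_0=1$, we have $|a_0^{(k)}|\ge1/d$. Put
\[
v_0=\theta_k/a^{(k)}_0,\qquad v_i=\theta_i-a^{(i)}_0v_0,\qquad \theta(\xi)=v_0+\sum_{i=1}^d\xi_iv_i,
\]
and let $p_i$ be the denominator of $v_i$. Then $p_0(0)=1$, and $v_1,\dots,v_d$ span $\{a_0=0\}$. Substituting $a^{(j)}=p_j+a_0^{(j)}p_0$ in \eqref{eq:self} gives, with new sequences $w_{ij}$,
\begin{equation}\label{eq:affine}
\Theta(\delta)\subset\{\theta(\xi):\|\xi\|_\infty\le1\},\qquad
e(v_i)=\sum_{j=0}^dp_j*w_{ij},\quad\|w_{ij}\|_\infty\le72d^2\delta .
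\end{equation}

For a polynomial $f(\xi)=\sum_\alpha f_\alpha\xi^\alpha$, define the Fock-type seminorm
\[
[f]^2=\sum_{\alpha\ne0}(2d)^{|\alpha|}\alpha!\,f_\alpha^2 .
\]
For a vector $x$, let $f_{t,x}(\xi)=\Phi_t(\theta(\xi))x$. This polynomial can have exponentially many monomials, but its seminorm is computable.

\begin{lemma}\label{lem:fock}
The polynomial $f=f_{t,x}$ has degree at most $\lf$, and:
\begin{enumerate}
\item[(a)] $|f(\xi)-f(0)|\le[f]$ for $\|\xi\|_\infty\le1$.
\item[(b)] If $\lambda\ge2d\lf^2$ and $|f-c|\le A$ on $[-\lambda,\lambda]^d$ for a constant $c$, then $[f]\le2d\lf^2A/\lambda$.
\item[(c)] One can compute in polynomial time matrices $G_t$ with $[f_{t,x}]\le\|G_tx\|_1\le3\sqrt{d\lf}\,[f_{t,x}]$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the recurrence, $\sum_t\Phi_t(\theta)x\,z^{t-1}=N(\theta,x)/a$ modulo $z^{\lf}$, where the polynomial $N$ is bilinear in $(\theta,x)$. Hence $f_{t,x}(\xi)-f_{t,x}(0)$ is the coefficient of $z^{t-1}$ in
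\[
\sum_{k=0}^{\lf-1}Y(-X)^k,\qquad X=\sum_{i=1}^d\xi_i\frac{p_i}{p_0},\quad Y=\sum_{i=1}^d\xi_i\frac{p_0N(v_i,x)-p_iN(v_0,x)}{p_0^2}.
\]
The sum stops because $X$ vanishes at $z=0$. This gives the degree bound.

(a) By Cauchy--Schwarz, $|f(\xi)-f(0)|^2\le[f]^2(e^{\|\xi\|^2/(2d)}-1)\le[f]^2$.

(b) Markov's inequality for derivatives of polynomials, applied one variable at a time, gives $\alpha!|f_\alpha|\le A(\lf^2/\lambda)^{|\alpha|}$ for $\alpha\neq0$. So $[f]^2\le A^2(e^{2d^2\lf^4/\lambda^2}-1)\le4d^2\lf^4A^2/\lambda^2$.

(c) Let $\langle f,f'\rangle=\sum_\alpha\alpha!f_\alpha f'_\alpha$. For two products of linear forms, this is the permanent of the matrix of their inner products. Therefore
\[
\langle YX^k,Y'X'^k\rangle=k!\big(\langle Y,Y'\rangle\langle X,X'\rangle^k+k\langle Y,X'\rangle\langle X,Y'\rangle\langle X,X'\rangle^{k-1}\big).
\]
Take $X',Y'$ to be the same series in a second variable $z'$ and for a second vector $x'$. Multiply by $(2d)^{k+1}$, sum over $k$, and read off the coefficient of $(zz')^{t-1}$. Arithmetic on truncated series in two variables thus gives a rational matrix $Q_t\succeq0$ with $[f_{t,x}]^2=x^\top Q_tx$. To get $G_t$, take an $LDL^\top$ factorization and round the square roots of the diagonal upward by at most a factor $2$. The stated bounds follow because $x$ has at most $2d\lf$ entries.
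\end{proof}

Let $x(\uf)=\mathrm{col}(\up,\hyp,\uf)$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors at the positions of $\hyp$. Our predictor and error bound are
\begin{equation}\label{eq:bound}
\tilde y_t(\uf)=\Phi_t(v_0)x(\uf),\qquad
\mathcal E_t(\uf)=\|G_tx(\uf)\|_1+\delta\sum_{i=1}^n\big(|\Phi_t(v_0)\mathbf e_i|+\|G_t\mathbf e_i\|_1\big).
\end{equation}
The predictor is affine in $\uf$. The bound is convex and piecewise linear.

\subsection{Comparison with the exact worst-case error}
Put $\chi=\min\{L,\sqrt T\}\log(2L)$.

\begin{theorem}\label{thm:pred}
Let Assumption~\ref{ass:data} hold. The scheme above runs in deterministic polynomial time. For every $\eps\in(0,1]$, every recent trajectory, every $\uf$ and every $t\le\lf$,
\[
\sup_{y\in\mathcal Y(\delta,\uf)}|y_t-\tilde y_t(\uf)|\ \le\ \mathcal E_t(\uf)\ \le\ \eps\,W_t(\Gamma\delta,\uf),\qquad\Gamma=(d\lf/\eps)^C\chi .
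\]
If the data are declared insufficient, then $W_t(\Gamma\delta,\uf)=\infty$.
\end{theorem}

The proof rests on the next lemma, in which $\zeta$ ranges over the $L$-th roots of unity.

\begin{lemma}\label{lem:mix}
Suppose that at most $d+1$ parameters $v_i$, with denominators $p_i$, satisfy $e(v_i)=\sum_jp_j*w_{ij}$ with $\|w_{ij}\|_\infty\le\nu$. There are weights $\gamma_\zeta\ge0$ with $\sum_\zeta\gamma_\zeta\le(d+1)^2\nu\min\{L,\sqrt T\}$ such that
\[
\mu\Big(\sum_i\xi_iv_i\Big)\le\|\xi\|_\infty\sum_\zeta\gamma_\zeta\frac{\max_j|p_j(\zeta)|}{|a(\zeta)|}
\]
whenever $\xi$ is real and $a=\sum_i\xi_ip_i$ vanishes at no $\zeta$.
\end{lemma}
\begin{proof}
On each record let $w_{ij}(\zeta)=\sum_t(w_{ij})_t\zeta^t$. Let $w$ be the real sequence whose discrete Fourier transform is $\sum_{i,j}\xi_ip_j(\zeta)w_{ij}(\zeta)/a(\zeta)$. Cyclic and ordinary convolutions agree for $t>n$, so $a*w=e(\sum_i\xi_iv_i)$. Fourier inversion gives the bound with
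\[
\gamma_\zeta=\frac1L\sum_{i,j}\max_{\text{records}}|w_{ij}(\zeta)| .
\]
For fixed $i,j$, the sum of these maxima over $\zeta$ is at most $L^2\nu$. By Parseval's identity, the sum of their squares is at most $LT\nu^2$, so their sum is also at most $L\sqrt T\nu$.
\end{proof}

We also need a Gaussian estimate. Let $\eta$ be standard normal in $\mathbb R^d$, and let $q_\zeta\in\mathbb C^d\setminus\{0\}$, $c_\zeta\in\mathbb C$, $0<|s|\le1$ and $0<\beta\le1/2$. With probability at least $1-\beta$, no denominator below vanishes and
\begin{equation}\label{eq:gauss}
\sum_\zeta\gamma_\zeta\frac{\|q_\zeta\|}{|c_\zeta+s\,q_\zeta^\top\eta|}\le\frac{C\log(2L/\beta)}{\beta|s|}\sum_\zeta\gamma_\zeta .
\end{equation}
Indeed, the real or the imaginary part of $q_\zeta^\top\eta$ has variance at least $\|q_\zeta\|^2/2$. So each ratio exceeds $x$ with probability at most $A/x$, where $A=2/|s|$. With probability $1-\beta/2$, none exceeds $2AL/\beta$. Truncated at this level, each has mean at most $A(1+\log(2L/\beta))$, and Markov's inequality gives \eqref{eq:gauss}. Also, $\|\eta\|\le3\sqrt d$ with probability at least $8/9$.

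\begin{proof}[Proof of Theorem~\ref{thm:pred}]
The running time and the first inequality follow from Lemmas~\ref{lem:basis} and~\ref{lem:fock} and from \eqref{eq:affine}.

\emph{Insufficient data.} Consider $\theta=\sum_i\eta_i\theta_i$. Some coefficient of its denominator has standard deviation at least $R/d$, so $\|a\|_\infty\ge R/(10d)$ with probability at least $9/10$. Apply Lemma~\ref{lem:mix} to \eqref{eq:self}, and \eqref{eq:gauss} with $q_\zeta=(a^{(j)}(\zeta))_j$, $c_\zeta=0$, $s=1$ and $\beta=1/2$. With positive probability,
\[
\mu(\theta)\le\nu:=Cd^3\chi\delta,\qquad|a_0|\le18d,\qquad\|a\|_\infty\ge R/(10d)>18d .
\]
By Lemma~\ref{lem:basic}(a) and the choice of $R$, setting $a_0=0$ leaves a misfit of at most $2\nu$. Lemma~\ref{lem:basic}(b) gives $W_t(3\nu,\uf)=\infty$.

\emph{Interpolation by consistent models.} Now suppose that the data are not declared insufficient. Put $\lambda=24(d\lf)^4/\eps$ and $N=2\lf$, and fix $\xi^0\in[-\lambda,\lambda]^d$. Since $N$ is even, the Chebyshev nodes $s_k=\cos\frac{(2k-1)\pi}{2N}$, $1\le k\le N$, satisfy $|s_k|\ge1/N$.

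Let $q_\zeta=(p_1(\zeta),\dots,p_d(\zeta))$. It is nonzero because $z$ lies in the span of $p_1,\dots,p_d$. The denominator $a$ of $\theta(\xi)$ satisfies
\[
\max_{0\le j\le d}|p_j(\zeta)|\le|a(\zeta)|+(1+\|\xi\|)\|q_\zeta\| .
\]
Apply Lemma~\ref{lem:mix} to \eqref{eq:affine}, and \eqref{eq:gauss} with $s=s_k$ and $\beta=1/(2N)$ for each $k$. The total failure probability is at most $1/2+1/9$. Hence there is one vector $\eta$ for which all $N$ models $\theta(\xi^0+s_k\eta)$ have misfit at most $Cd^5\lambda^2\lf^3\chi\delta\le\Gamma\delta$.

Write $\osc_t(x)$ for the supremum minus the infimum of $\Phi_t(\theta)x$ over $\Theta(\Gamma\delta)$. Suppose it is finite, and let $c$ be the midpoint of this range. The polynomial $s\mapsto f_{t,x}(\xi^0+s\eta)-c$ has degree less than $N$ and is bounded by $\osc_t(x)/2$ at the nodes. By discrete orthogonality, its Chebyshev coefficients are bounded by $\osc_t(x)$. So $|f_{t,x}(\xi^0)-c|\le N\osc_t(x)$. Since $\xi^0$ was arbitrary, Lemma~\ref{lem:fock}(b) and (c) give
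\begin{equation}\label{eq:osc}
\|G_tx\|_1\le\tfrac\eps2\osc_t(x)\qquad\text{for all }x .
\end{equation}

\emph{Noise in the recent trajectory.} Let $W=W_t(\Gamma\delta,\uf)$. Taking $\yp=\hyp$ shows that $\osc_t(x(\uf))\le W$. Varying $\yp$ shows that $2\Gamma\delta\sum_i|\Phi_t(\theta)\mathbf e_i|\le W$ for every $\theta\in\Theta(\Gamma\delta)$, so $\osc_t(\mathbf e_i)\le W/(\Gamma\delta)$. For $\theta\in\Theta(\delta)$ we also have $|\Phi_t(v_0)\mathbf e_i|\le|\Phi_t(\theta)\mathbf e_i|+\|G_t\mathbf e_i\|_1$. By \eqref{eq:osc},
\[
\mathcal E_t(\uf)\le\frac{\eps W}2+\frac W{2\Gamma}+\frac{n\eps W}\Gamma\le\eps W.\qedhere
\]
\end{proof}

\section{Robust Control of MISO Systems with a Suboptimality Guarantee}\label{sec:control}
We replace \eqref{eq:exact} by
\begin{equation}\label{eq:qp}
\begin{aligned}
\widehat J=\min_{\uf\in\mathcal U}\ &\sum_{t=1}^{\lf}\big(|\tilde y_t(\uf)-y^{\rm ref}_t|+\mathcal E_t(\uf)\big)^2+\|\uf\|^2\\
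\text{s.t. }\ &|\tilde y_t(\uf)-c_t|+\mathcal E_t(\uf)\le h_t ,
\end{aligned}
\end{equation}
with $\widehat J=\infty$ if the data are declared insufficient. With auxiliary variables this is a convex quadratic program, which can be solved exactly in polynomial time \cite{kozlov}.

\begin{theorem}\label{thm:control}
Let Assumption~\ref{ass:data} hold. A solution $\uf$ of \eqref{eq:qp} satisfies the constraints, with cost at most $\widehat J$, for every $y\in\mathcal Y(\delta,\uf)$. For every $\eps\in(0,1]$,
\[
J^*(\delta,h)\le\widehat J\le(1+\eps)\,J^*\big(\Gamma\delta,(1-\eps)h\big),\qquad\Gamma=(d\lf/\eps)^C\chi .
\]
\end{theorem}
\begin{proof}
The first claim and the lower bound follow from the validity of $\mathcal E_t$. For the upper bound, apply Theorem~\ref{thm:pred} with $\eps'=\eps/(12\sqrt{\lf})$. Let $\uf$ be feasible for the problem on the right, with finite worst-case cost $J$. Then $W_t(\Gamma\delta,\uf)\le2\sqrt J$, and $W_t(\Gamma\delta,\uf)\le2h_t$ at the constrained times. Fix $y\in\mathcal Y(\delta,\uf)$, so that $|\tilde y_t-y_t|\le\mathcal E_t$. We get
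\[
|\tilde y_t-c_t|+\mathcal E_t\le|y_t-c_t|+2\mathcal E_t\le(1-\eps+4\eps')h_t\le h_t .
\]
So $\uf$ is feasible for \eqref{eq:qp}. By the triangle inequality, the square root of its objective is at most $\sqrt J+4\eps'\sqrt{\lf J}=(1+\eps/3)\sqrt J$.
\end{proof}

For a Page matrix of fixed depth, $\Gamma$ stays bounded as the number of columns grows. For one unbroken trajectory the exact problem uses more information, and the power of $T$ cannot be improved.

\begin{theorem}\label{thm:hard}
Fix $\eps\in(0,1/2)$ and $k\ge0$. Consider instances that satisfy Assumption~\ref{ass:data}, with $L=T$, $\lf=1$ and no constraints. It is NP-hard to distinguish
\[
J^*(\delta)=\infty\qquad\text{from}\qquad J^*(d^kT^{1/2-\eps}\delta)<\infty .
\]
This holds even when the data are a noise-free trajectory of a stable system of order $n$.
\end{theorem}
The proof is given in Appendix~\ref{app:hard}. The order and the number of inputs grow with the instance.

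\begin{remark}
The obstruction applies to every polynomial-time method, model-based or not, that returns a valid upper bound on the worst-case cost. Unless $\mathrm P=\mathrm{NP}$, such a method returns $\infty$ on some data for which the exact cost is finite at $d^kT^{1/2-\eps}$ times the noise level.
\end{remark}

\section{Extensions}\label{sec:ext}
\subsection{Random experiments}
The hard instances use carefully arranged inputs. Independent random inputs, in the spirit of the design in \cite{guo}, remove the power of $T$ without any change to the scheme.

\begin{theorem}\label{thm:random}
Let $L=T$ and $\beta\in(0,1)$. Suppose that the true system has order at most $n$, starts at rest, and has all poles of modulus at most $r<1$. Let the input entries be independent and uniform on $\{-1,1\}$, and let
\[
T\ge\frac{Cd^3\log T}{\beta(1-r)} .
\]
With probability at least $1-\beta$, the following holds for every $\delta>0$, every output noise bounded by $\delta$, and every $\eps\in(0,1]$, with $\Gamma=(d\lf/\eps)^C\sqrt{\log T}$.
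\begin{enumerate}
\item[(a)] Assumption~\ref{ass:data} holds, and Theorems~\ref{thm:pred} and~\ref{thm:control} hold with this $\Gamma$.
\item[(b)] Suppose also that $W_1(\Gamma\delta,\uf)<\infty$ for some $\uf$. Then one can construct in polynomial time, as projections of explicit polyhedra, a polytope $\mathcal P$ and, for each $\uf$, a polytope $\mathcal Y_{\rm lin}(\uf)$ such that
\begin{gather*}
\Theta(\delta)\subset\mathcal P\subset\Theta((1+\eps)\delta),\\
\mathcal Y(\delta,\uf)\subset\mathcal Y_{\rm lin}(\uf)+\mathcal B,\qquad
\mathcal Y_{\rm lin}(\uf)\subset\mathcal Y((1+\eps)\delta,\uf)+\mathcal B .
\end{gather*}
Here $\mathcal B$ is the maximum-norm ball of radius $\eps(\delta+W)$, and $W=\max_tW_t((1+\eps)\delta,\uf)$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app:random}. The noise may depend on the input. The factor $\Gamma$ involves no gain, damping or conditioning constant of the true system. By (b), linearization gives nearly exact prediction intervals, computable by linear programming, up to a factor $\Gamma$ below the noise level at which no finite error bound exists.

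\subsection{Extension to MIMO systems}
Following \cite{guo}, describe each of $p$ outputs by its own MISO subsystem of given order. The set of possible future outputs is then a product. Theorems~\ref{thm:pred} and~\ref{thm:random} apply to each factor. The proof of Theorem~\ref{thm:control} applies with $\eps'=\eps/(12\sqrt{p\lf})$ and the largest $d$, so $\Gamma$ gains a factor $p^C$. The comparison is with this product class. We make no claim about the smaller class defined by a joint McMillan degree.

\section{Conclusion}
For MISO systems of given order and one persistently exciting trajectory, certified min-max control in polynomial time costs a factor $T^{1/2+o(1)}$ in the noise level, up to polynomial factors in the other parameters. The exponent is optimal unless $\mathrm P=\mathrm{NP}$. Sufficiently long random experiments on stable systems reduce the dependence on $T$ to $\sqrt{\log T}$. The polynomial factors in our proofs are large, and we have not tested the scheme numerically. Their best degree remains open.

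\appendices
\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
Large pulses in the data will confine the denominator to a linear family. A member of this family avoids resonances in certain frequency bands only if a combinatorial problem has a solution. Tone bursts then detect any such resonance.

We use one Fourier estimate. Let $H$ be a periodic Lipschitz function whose support in a period has measure at most $C/\Lambda$, where $\Lambda\ge1$. Then its Fourier coefficients $h$ satisfy
\begin{equation}\label{eq:carlson}
|H|\le A,\quad|H'|\le A\Lambda\quad\Longrightarrow\quad\|h\|_1\le CA .
\end{equation}
This follows from Parseval's identity and Cauchy--Schwarz with the weight $1+t^2/\Lambda^2$.

\emph{Step 1: linear forms.} The following set splitting problem is NP-complete \cite{garey}. Given triples of indices in $\{1,\dots,q\}$, $q\ge2$, with repetitions allowed, is there $c\in\{-1,1\}^q$ that is constant on no triple? Form the pairs of linear forms $(5c_i,4c_{i'})$ for all $i,i'$, and $(2c_i,c_i+c_{i'}+c_{i''})$ for each triple. List them as $(P_j,E_j)$, $j=1,\dots,Q$.

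In a yes-instance, a solution $c$ has $|P_j|\ge|E_j|+1$ and $|E_j|\le4$ for all $j$. In a no-instance, every real $c$ with $\|c\|_\infty=1$ has $|E_j|\ge|P_j|+1/3$ for some $j$. Otherwise the first group of pairs would give $|c_i|>11/15$ for all $i$, and a triple of equal signs would give $|E_j|-|P_j|>7/15$.

\emph{Step 2: denominators.} Put $K=1000Q^2$ and
\[
x_j=K\Big(\frac{z+z^{-1}}2-\frac j{2Q}\Big),\qquad
F_c=\sum_{j=1}^Q\frac{P_j(c)+E_j(c)x_j}{1+x_j^2},\qquad
D=\prod_{j=1}^Qz^2(1+x_j^2).
\]
Let $n=4Q$. Then $A_c=DF_c=\sum_{l=1}^qc_lA_l$ is a polynomial of degree at most $n$ with $A_c(0)=0$. The coefficients of $D$ and $A_l$ are at most $2^{Q^C}$ in modulus.

Let $\|c\|_\infty=1$ and $z=e^{\mathrm i\omega}$. Then $|D|\ge1$, and $F_c$ is real and even in $\omega$, with value and derivative bounded by $Q^C$. Where $|x_j|\le9/8$, all other $|x_i|$ are at least $499Q$, so the other terms of $F_c$ sum to at most $1/50$ in modulus. Two facts follow.
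\begin{itemize}
\item For a solution $c$, we have $|F_c|\ge1/6$ wherever some $|x_j|\le9/8$.
\item In a no-instance, for every $c$ the function $F_c$ changes sign on some arc $I_j=\{\omega\in[0,\pi]:|x_j|\le1\}$.
\end{itemize}
On the annulus $|\log|z||\le1/(4K)$ we have $|\operatorname{Im}x_j|\le1/2$, and hence $|D|\ge8^{-Q}$. The Laurent coefficients of $1/D$ therefore satisfy
\begin{equation}\label{eq:Ddecay}
|(1/D)_t|\le8^Qe^{-|t|/(4K)} .
\end{equation}

\emph{Step 3: the data.} Let $\Lambda$ be a sufficiently large fixed integer power of $Q$, and let $T=5\Lambda^2$. Put $\psi(x)=(\sin(x/2)/(x/2))^2$, whose Fourier transform is $2\pi\max\{1-|\cdot|,0\}$. For each integer $\alpha$ such that $\omega_\alpha=4\alpha/\Lambda$ is within $4q/\Lambda$ of some $I_j$, define on $\mathbb Z$ the burst
\[
s_\alpha(t)=\psi\Big(\frac{t-t_\alpha}\Lambda\Big)\cos\big(\omega_\alpha(t-t_\alpha)\big),\qquad t_\alpha=2\Lambda^2+\alpha\Lambda\in[2\Lambda^2,3\Lambda^2].
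\]
Its spectrum lies within $1/\Lambda$ of $\pm\omega_\alpha$. These bands are disjoint, and on each of them some $|x_j|\le17/16$. So the bursts are orthogonal. Moreover $\|s_\alpha\|^2\ge\Lambda/C$, $\|s_\alpha\|_1\le C\Lambda$ and $\sum_\alpha|s_\alpha(t)|\le C$. For $1\le l\le q$, let $g_l$ be the sum of the bursts with $\alpha\equiv l\pmod q$.

There are $m=2(q+1)$ inputs $u_l,u_l'$, $0\le l\le q$. Put $A_0=1$. For $0\le i\le q+1$, let $\pi_i$ be the pulse of height $2^T$ at time $(2n+1)(i+1)$. Define on $[1,T]$
\[
\hat y=\pi_{q+1},\qquad u_l'=\pi_l,\qquad u_l=A_l*\pi_{q+1}-z^n*\pi_l+\tilde g_l .
\]
Here $\tilde g_0=0$, and for $l\ge1$ the sequence $\tilde g_l$ is a rational approximation of $D*g_l$ with error at most $2^{-2T}$. These data are computable in polynomial time. They satisfy $\hat y=u_0+z^n*u_0'$ exactly, which is a stable system of order $n$. The recent trajectory and the reference are zero.

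\emph{Step 4: the effect of the pulses.} Call a quantity \emph{negligible} if it is at most $2^{Q^C}\Lambda^C2^{-T}$. Let $\|\theta\|_\infty=1$, $a_0=0$, and $a*w=e(\theta)$ with $\|w\|_\infty\le\nu$, where $1\le\nu\le\Lambda$. Write $b_l,b_l'$ for the entries of $b$.

The pulses contribute $2^T(a-\sum_lb_lA_l)$ and $2^T(z^nb_l-b_l')$ to $e(\theta)$, on disjoint subintervals of $(n,T_0]$, where $T_0=(2n+1)(q+3)$. All other terms of the equation are at most $2^{Q^C}\Lambda$. So the polynomials in parentheses are negligible. Since $\deg b_l'\le n$, there are constants $c_l$ such that, up to negligible errors,
\[
b_l=c_l,\qquad b_l'=c_lz^n,\qquad a=c_0+A_c,\qquad c=(c_1,\dots,c_q).
\]
As $a_0=0$, the constant $c_0$ is negligible, and so $\|c\|_\infty\ge2^{-Q^C}$. Rescale $\theta$ so that $\|c\|_\infty=1$. The errors remain negligible.

Some $|P_j(c)|$ equals $5$, and $|A_c|\ge4$ where $x_j=0$. Hence $a\ne0$. Applied to $\theta=(0,b)$, this shows that the input is persistently exciting, so Assumption~\ref{ass:data} holds.

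\emph{Step 5: yes-instances.} Let $c$ be a solution and $c_0=0$. Take $a=A_c$, $b_l=c_l$ and $b_l'=c_lz^n$, so that $e(\theta)=-\sum_lc_l\tilde g_l$. Choose an even cutoff $\phi$ with Lipschitz constant at most $Q^C$, equal to one where some $|x_j|\le17/16$ and to zero where all $|x_j|\ge9/8$. By \eqref{eq:carlson} with $\Lambda=1$, the filter $\phi/F_c$ has $\ell_1$ norm at most $Q^C$.

The sequence $w=-(\phi/F_c)*\sum_lc_lg_l$ is thus bounded by $Q^C$ and satisfies $A_c*w=-D*\sum_lc_lg_l$. Lemma~\ref{lem:basic}(a) absorbs the rounding error. Hence $\mu(\theta)<\delta:=Q^{C_0}$ for an absolute integer $C_0$. By Lemma~\ref{lem:basic}(b), $J^*(\delta)=\infty$.

\emph{Step 6: no-instances.} Take $\theta,w,\nu,c$ as in Step~4. Extend $w$ by zero and put
\[
f=F_c*w+\sum_{l=1}^qc_lg_l .
\]
By \eqref{eq:carlson}, $\|f\|_\infty\le Q^C\nu$. The data equation shows that $D*f$ is negligible on $(T_0,T]$. Since $f=(1/D)*(D*f)$ and $T_0\le\Lambda^2/2$, estimate \eqref{eq:Ddecay} gives $|f_t|\le1/\Lambda$ on $[\Lambda^2,4\Lambda^2]$. Outside this interval each burst has $\ell_1$ norm at most $C$. Therefore $|\langle f,s_\alpha\rangle|\le Q^C\nu$ for all $\alpha$.

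Choose $l$ with $|c_l|=1$, and $\alpha\equiv l\pmod q$ with $\omega_\alpha$ within $4q/\Lambda$ of a zero of $F_c$ in some $I_j$. On the spectrum of $s_\alpha$ we have $|F_c|\le Q^C/\Lambda$. After a shift by $t_\alpha$, the transform of $s_\alpha$ has height at most $C\Lambda$ and slope at most $C\Lambda^2$. So \eqref{eq:carlson} gives $\|F_c*s_\alpha\|_1\le Q^C$. By orthogonality,
\[
\Lambda/C\le\|s_\alpha\|^2=|\langle f,s_\alpha\rangle-\langle w,F_c*s_\alpha\rangle|\le Q^C\nu .
\]
Thus, for an absolute constant $C_1$, no nonzero $\theta$ with $a_0=0$ has misfit at most $\nu_0=\Lambda/Q^{C_1}$. The set $\{\|\theta\|_\infty=1,\ \mu(\theta)\le\nu_0\}$ is compact, so $|a_0|$ is bounded away from zero on it. Hence $\Theta(\nu_0)$ is bounded and $J^*(\nu_0)<\infty$.

Finally, $d\le Q^C$ and $T=5\Lambda^2$. If the power defining $\Lambda$ is large enough in terms of $k$ and $\eps$, then $\nu_0\ge d^kT^{1/2-\eps}\delta$. \hfill$\square$

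\section{Proof of Theorem~\ref{thm:random}}\label{app:random}
We use two published facts about a real stable system $f$ of McMillan degree at most $n$, with Hankel singular values $s_1\ge\dots\ge s_n\geq0$.
\begin{enumerate}
\item[(F1)] If $f$ is scalar, then $\|f\|_1\le(2n+1)\|f\|_{\Hi}$ \cite{boyd}.
\item[(F2)] For $0\le k<n$, balanced truncation gives a real stable system of degree at most $k$, with the same feedthrough, at $\Hi$ distance at most $2ns_{k+1}$ from $f$ \cite{hinrichsen}.
\end{enumerate}
Let $\theta^\circ=(a^\circ,b^\circ)$ be the true parameter, with $a^\circ=\prod_{i=1}^n(1-\rho_iz)$ and $|\rho_i|\le r$. Put $G=b^\circ/a^\circ$ and $B=\prod_i(z-\rho_i)/a^\circ$, so that $|B|=1$ on the unit circle. Define
\[
\Delta_\theta=\frac{aG-b}{a^\circ},\qquad\sigma=\min\{\|\Delta_\theta\|:a_0=0,\ \|a/a^\circ\|_{\Hi}=1\}.
\]
We show that a small $\sigma$ makes the exact problem infinite, while a large $\sigma$ forces all relevant denominators to be close to $a^\circ$.

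\begin{lemma}\label{lem:reduce}
There is a real stable system $G'$ of degree at most $n-1$ with $\|G-G'\|\le48n^2\sigma$.
\end{lemma}
\begin{proof}
Let $H_-$ be the closed span of $1,z^{-1},z^{-2},\dots$ in $L^2$ of the circle, and let $P_+$ project onto the positive powers. The Hankel operator of $F$ is $g\mapsto P_+(Fg)$ on $H_-$. Its rank is the McMillan degree of $P_+F$.

Let $\theta$ attain $\sigma$ and put $f=a/a^\circ$. Since $f(0)=0$, (F2) with $k=0$ gives a real polynomial $g$ in $z^{-1}$ with $\|g\|=1$ and $\|P_+(fg)\|\ge1/(3n)$. By spectral factorization, there is a real polynomial $o$ in $z^{-1}$, with no zeros in $1\le|z|\le\infty$, such that $|o|^2=1+|g|^2$ on the circle. By the maximum principle, $2o+g$ has no zeros there either. So one of $\varphi=2o$ and $\varphi=2o+g$ satisfies
\[
\|\varphi\|\le4,\qquad\|P_+(f\varphi)\|\ge1/(6n),\qquad\varphi H_-=H_- .
\]

Put $F=G/\varphi$. For every polynomial $q$ of degree at most $n$, the function $\bar Bq/a^\circ$ is a bounded element of $H_-$. Hence the Hankel operator of $F$ vanishes on $\bar BH_-$, which has codimension $n$. The vector $\bar Bf\varphi\in H_-$ is at distance $\|P_+(f\varphi)\|$ from this subspace. Its image is $P_+(\bar BfG)=P_+(\bar B\Delta_\theta)$, of norm at most $\sigma$. So the $n$-th singular value is at most $6n\sigma$.

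By (F2), there is $F'$ of degree at most $n-1$ with $\|P_+F-F'\|_{\Hi}\le12n^2\sigma$. Let $G'$ be the causal part of $G-\varphi(P_+F-F')$. Then $\|G-G'\|\le48n^2\sigma$. Also $P_+G'=P_+(\varphi F')$, whose Hankel operator has rank at most $n-1$.
\end{proof}

\emph{Step 1: decay.} Let $h=q/(a^\circ)^2$, where $q$ is a scalar or row polynomial of degree at most $2n$. The maximum principle for $h/B^2$ outside the unit disc gives $\|h(z)\|\le|B(z)|^2\|h\|_{\Hi}$. On the circle $|z|=1+(1-r)/(4n)$ we have $|B|\le\big(\frac{4n+1}{4n-1}\big)^n\le C$. By Cauchy's estimate, with $t_0=\lceil Cn\log T/(1-r)\rceil\le T/2$,
\begin{equation}\label{eq:tail}
\sum_{t\ge t_0}\|h_t\|\le T^{-4}\|h\|_{\Hi},\qquad\text{and hence}\qquad\|h\|_{\Hi}\le2\sum_{t<t_0}\|h_t\|\le2\sqrt{t_0}\,\|h\| .
\end{equation}

\emph{Step 2: two events.} The real row-valued functions $h$ of this form make up a space $\mathcal T$ of dimension at most $2d$, which contains every $\Delta_\theta$. For the moment, extend $u$ to all times by independent signs. Take an orthonormal basis of $\mathcal T$, and form the empirical Gram matrix of its responses over $T/2<t\le T$. Its mean is the identity.

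Each entry is a quadratic form in independent signs. By \eqref{eq:tail}, the matrix of this form has squared Frobenius norm at most $Ct_0/T$, so the entry has variance at most $Ct_0/T$. By the assumed length $T$, the Gram matrix is within $1/2$ of the identity with probability at least $1-\beta/2$. From now on all signals are zero for $t\le0$. By \eqref{eq:tail} this changes the responses by at most $2T^{-3}\|h\|$, so
\begin{equation}\label{eq:excite}
\max_{T/2<t\le T}|(h*u)_t|\ge\|h\|/2\qquad\text{for all }h\in\mathcal T .
\end{equation}
The system $G'$ does not depend on $u$, and $T\ge1/\beta$. By Hoeffding's inequality, with probability at least $1-\beta/2$,
\begin{equation}\label{eq:hoeff}
\max_{t\le T}|((G-G')*u)_t|\le Cn^2\sigma\sqrt{\log T}.
\end{equation}
Assume both events. They involve neither $\delta$ nor the noise $w^\circ=\hat y-G*u$.

\emph{Step 3: a consequence of the data equation.} Suppose that $e(\theta)=\sum_jp_j*w_j$ on $(n,T]$, where $\deg p_j\le n$. Filtering by $1/a^\circ$ gives, on $[1,T]$,
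\[
\Delta_\theta*u=g+h,\qquad g=\sum_j(p_j/a^\circ)*w_j-(a/a^\circ)*w^\circ .
\]
Here $h=q/a^\circ$, with $\deg q\le n$, accounts for the first $n$ times. On $[1,T]$ we have $|h_t|\le T\|\Delta_\theta\|+\|g\|_\infty$. By \eqref{eq:tail}, $|h_t|$ is at most $2T^{-3}$ times this bound for $t>T/2$. Now \eqref{eq:excite} and (F1) yield
\begin{equation}\label{eq:key}
\|\Delta_\theta\|\le Cn\Big(\delta\|a/a^\circ\|_{\Hi}+\sum_j\|p_j/a^\circ\|_{\Hi}\|w_j\|_\infty\Big).
\end{equation}
In particular, $e(0,b)=0$ implies $b=0$. Since $\theta^\circ\in\Theta(\delta)$, Assumption~\ref{ass:data} holds.

\emph{Step 4: proof of (a).} Let $\lambda$ be as in the proof of Theorem~\ref{thm:pred}, and put $K=C_2d^6\lambda$ for a large absolute constant $C_2$.

Suppose first that $\sigma\le K\delta$. Write $G'=b'/a'$ with degrees at most $n-1$. By \eqref{eq:hoeff}, the parameter $(za',zb')$ has misfit at most $(1+Cn^2K\sqrt{\log T})\delta<\Gamma\delta$. By Lemma~\ref{lem:basic}(b), all $W_t(\Gamma\delta,\uf)$ are infinite, and the upper bound of Theorem~\ref{thm:pred} holds.

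Suppose now that $\sigma>K\delta$. Since $\|a^\circ\|_1\le2^n$, we have $\theta^\circ\in S$. So the vectors $v_i$ are defined and satisfy the equations in \eqref{eq:affine}, whether or not the data are declared insufficient. Put $f_i=p_i/a^\circ$ and $A=\max_i\|f_i\|_{\Hi}$. By \eqref{eq:key}, $\|\Delta_{v_i}\|\le Cd^4\delta A$.

The parameters $v_0-\theta^\circ,v_1,\dots,v_d$ have $a_0=0$, and $\Delta_{\theta^\circ}=0$. By the definition of $\sigma$, the functions $f_0-1,f_1,\dots,f_d$ have $\Hi$ norm at most $Cd^4A/K$. This gives $A\le2$. By (F1) and the choice of $C_2$,
\begin{equation}\label{eq:narrow}
\|f_0-1\|_1,\ \|f_1\|_1,\ \dots,\ \|f_d\|_1\le\frac1{4d\lambda}.
\end{equation}
It follows that $\|a^{(i)}\|_\infty\le14\cdot2^n<R/d$, so the data are not declared insufficient.

For $\|\xi\|_\infty\le\lambda$, the denominator $a$ of $\theta(\xi)$ has $\|a/a^\circ-1\|_1\le1/2$. Hence $\|p_j/a\|_1\le4$ for all $j$. With $\xi_0=1$, the sequence $w=\sum_{i,j}\xi_i(p_j/a)*w_{ij}$ shows that $\mu(\theta(\xi))\le Cd^4\lambda\delta\le\Gamma\delta$. So the whole cube $[-\lambda,\lambda]^d$ is mapped into $\Theta(\Gamma\delta)$. Lemma~\ref{lem:fock} then gives \eqref{eq:osc} directly. The rest of the proof of Theorem~\ref{thm:pred} and the proof of Theorem~\ref{thm:control} are unchanged.

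\emph{Step 5: proof of (b).} The hypothesis excludes $\sigma\le K\delta$, so \eqref{eq:narrow} holds. Put $\tau=\eps/3$. Since $\lambda\ge24/\eps$, every $\theta(\xi)$ with $\|\xi\|_\infty\le1$ satisfies
\[
\|a/p_0-1\|_1\le\tau,\qquad\|p_0/a-1\|_1\le\tau .
\]
Define
\[
\mathcal P=\{\theta(\xi):\|\xi\|_\infty\le1,\ e(\theta(\xi))=p_0*w\text{ for some }w\text{ with }\|w\|_\infty\le(1+\tau)\delta\}.
\]
Filtering the noise by $a/p_0$ or by $p_0/a$ gives $\Theta(\delta)\subset\mathcal P\subset\Theta((1+\tau)^2\delta)$, and $(1+\tau)^2\le1+\eps$.

Choose a point of $\mathcal P$. Let $\bar y$ be its output on the recent and future window, starting from $\hyp$, and let $\bar u=(\up,\uf)$. Let $\mathcal Y_{\rm lin}(\uf)$ consist of the future parts of all $\bar y+g$ such that $|g_t|\le(1+\tau)\delta$ at the recent times and, for some $(a,b)\in\mathcal P$,
\[
p_0*g=b*\bar u-a*\bar y\quad\text{at the future times}.
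\]
These conditions are linear in $(a,b,g)$.

For fixed $(a,b)\in\mathcal P$, the causal map $g=(a/p_0)*(y-\bar y)$ is a bijection from the trajectories $y$ of $(a,b)$ onto the solutions of this equation. The map and its inverse enlarge the recent part by at most a factor $1+\tau$. So it takes the trajectories defining $\mathcal Y(\delta,\uf)$ to admissible $g$, and its inverse takes admissible $g$ to trajectories defining $\mathcal Y((1+\eps)\delta,\uf)$. In both cases,
\[
\|y-(\bar y+g)\|_\infty\le\tau\|y-\bar y\|_\infty\le\tau(2\delta+W)\le\eps(\delta+W).
\]
This proves the two remaining inclusions. \hfill$\square$
\end{document}
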